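\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\TV}{d_{\mathsf{TV}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\mcl}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Nearly-Proper Learning and Robust Model Selection for GMMs\\ with Doubly Logarithmic Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Gaussians does an efficient algorithm need to fit a distribution that $k$ Gaussians fit well? For arbitrary univariate Gaussian mixture models (GMMs), Liu, Li and Moitra showed that $k\,\poly\log(k/\eps)$ components suffice, at the price of multiplying the error by $\poly\log(k/\eps)$, and asked whether the sparsity can be improved. We reduce the overhead in the number of components exponentially and make the loss in the error a constant. From $\wt O(k/\eps^2)$ samples of any density at TV distance $\OPT$ from the $k$-component GMMs, our algorithm finds in $\poly(k/\eps)$ time a GMM with $O(k(\log\log(k/\eps))^3)$ components and error $O(\OPT)+\eps$. Nothing is assumed about the weights, means or variances. Robust model selection improves in the same two ways.
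\end{abstract}

\section{Introduction}

Fitting a mixture model requires a choice of the number of components, and that number is often the quantity of interest. This is the problem of \emph{model selection}. It is closely tied to \emph{agnostic proper learning}, in which we receive samples from an arbitrary distribution and must find a mixture of $k$ Gaussians (a $k$-GMM) that fits it almost as well as the best one. A general density estimate is not enough for this purpose, since it does not certify that a small mixture fits the data.

The published proper learners for arbitrary one-dimensional GMMs take time exponential in $k$ \cite{AJOS,DK,LS}. Liu, Li and Moitra \cite{LLM} obtained polynomial time by relaxing the problem. If the data are $\eps$-close to a $k$-GMM, their algorithm returns $k\,\poly\log(k/\eps)$ components with error $\eps\,\poly\log(k/\eps)$. It localizes the density and represents each local piece by enough Gaussians to match its Taylor expansion. Such a representation allots about $\log(1/\eps)$ Gaussians to a piece even when the piece holds only one true component. They left open whether the sparsity can be improved. In particular, can a polynomial time algorithm use far fewer than $\log(1/\eps)$ Gaussians per component? We show that it can.

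\subsection{Learning and model selection for GMMs}

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $0<\eps<0.1$. Let $f$ be any density on $\mathbb R$, and let $\OPT$ be its TV distance from the set of $k$-GMMs. There is an algorithm that takes $\wt O(k/\eps^2)$ samples from $f$, runs in $\poly(k/\eps)$ time, and returns a GMM $\wh{\mcl M}$ with
\[
O\big(k\,(\log\log(k/\eps))^3\big)
\]
components such that, with probability at least $0.9$,
\[
\TV(\wh{\mcl M},f)\le O(\OPT)+\eps\,.
\]
\end{theorem}

All implied constants are absolute, and the algorithm is not told $\OPT$. Compared with Theorem 1.1 of \cite{LLM}, the overhead in the number of components falls from polylogarithmic to the cube of a double logarithm, and the overhead in the error falls from polylogarithmic to constant. The sample bound is unchanged. Theorem 1.2 of \cite{LLM} improves accordingly.

\begin{theorem}\label{thm:test}
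There is an absolute constant $C$ with the following property. Given samples from a density $f$ that we can also evaluate, we can distinguish in $\poly(k/\eps)$ time, with probability at least $0.8$, between the cases
\begin{enumerate}
\item $f$ is within TV distance $\eps$ of a $k$-GMM;
\item $f$ is at TV distance more than $C\eps$ from every GMM with at most $Ck(\log\log(k/\eps))^3$ components.
\end{enumerate}
\end{theorem}

\begin{remark}
Running time counts operations on real numbers. We allow arithmetic, comparisons, elementary functions, rounding to a grid, and real roots of univariate polynomials. The exponent in the running time is large and we have not tried to reduce it.
\end{remark}

We do not know whether $O(k)$ components can be achieved in polynomial time. The most basic obstacle for our method is that it fits only about $\log(k/\eps)/\log\log(k/\eps)$ components at once, while joining two fits costs at least $\log(k/\eps)$ components.

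\subsection{Related work}

\paragraph{Proper and nearly-proper learning.}
Piecewise polynomials give efficient agnostic density estimates for GMMs \cite{CDSS,ADLS}; see \cite{CL} for Hellinger distance. The proper learners of \cite{AJOS,DK} take time $(k/\eps)^{O(k)}$. Li and Schmidt \cite{LS} achieve error $O(\OPT)+\eps$ in time $(k\log1/\eps)^{O(k^4)}+\wt O(k/\eps^2)$ by solving polynomial inequalities, and our local solver adapts their encoding. In polynomial time, Bhaskara, Suresh and Zadimoghaddam \cite{BSZ} obtain $O(k/\eps^3)$ components, a larger bound than ours unless $k$ is doubly exponential in $1/\eps$. The closest work is \cite{LLM}. From it we take the plan of localizing and then using dynamic programming, the expansion of a Gaussian on a grid, and the use of Carath\'eodory's theorem on Taylor coefficients. Sharper results are known for common variances under further conditions, such as bounded means, fixed $k$ or separation \cite{WY,PW,HC,GN}.

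\paragraph{Counting zeros along the heat flow.}
Our stability estimate rests on Sturm's theorem for the heat equation \cite{Sturm,Ang} and on the zero count of Kalai, Moitra and Valiant \cite{KMV}. These tools have recently been used to study identifiability and parameter estimation with a fixed number of components \cite{ZZ,NLRH,MW}. In particular, \cite{MW} builds dual polynomials by counting roots along the flow. We need an estimate that is local, is explicit in the number of components, and holds across arbitrarily many scales.

\paragraph{Geometric decompositions.}
We use a dyadic tree with shrinking steps as in \cite{AMNSW}, shifted at random as in \cite{Arora}. We count its nodes with farthest-first nets \cite{Gon} and cut it into layers as in \cite{Baker}.

\section{Technical overview}

Let $L\asymp\log(k/\eps)$ and $b\asymp L/\log L$. Polynomial time means time $2^{O(L)}$. We aim to spend $O(L\log^2L)$ Gaussians for every $b$ true components.

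\subsection{Few-component case}

Fitting $O(b)$ Gaussians is a system of polynomial inequalities of degree $\poly(L)$ in $O(b)$ variables, so it takes time $L^{O(b)}=2^{O(L)}$. On an interval we can also handle any number of additional components whose significant parts cover the whole interval. They are represented by $O(L)$ nonnegative weights on a fixed grid, and we eliminate these weights by enumerating the $2^{O(L)}$ bases of a linear program.

\subsection{Localization}

We divide the line into regions, each of which has $O(b)$ components that do not cover it, and join the fits with smooth cutoffs. A cutoff costs $O(L)$ Gaussians for every dyadic scale at which it cuts through a component.

The difficulty comes from long annuli $I\setminus I'$ with $|I'|\ll|I|$. The fit on such an annulus may have components at many scales that all extend over the hole $I'$, and cutting the hole out of them is too expensive. We therefore \emph{commit} to the wide fitted components and subtract them from the target inside the hole. But the fit may exceed the true wide part there. The new target would then contain a negative wide term, which a few Gaussians with positive weights cannot reproduce.

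To prevent this we withhold a small part of the fit, called a \emph{loan}, so that the true wide part minus the committed part is again a nonnegative mixture on the hole. Among the wide components, only the loans are cut. Two facts make this affordable. First, if two mixtures nearly agree on the annulus, then their wide parts nearly agree, up to a factor exponential in the number of components \emph{near the dividing scale}. A long annulus has scales with few components, so its loans are small and can be cut at low precision. Second, a fit may have too little to lend. In that case it is enough to have guessed one number, the height of the relevant true components at the hole.

An annulus needs $O(\log^2L)$ bits of guesses. Occasionally we pay $O(L^2)$ Gaussians to cut a hole out of everything committed so far. This erases the history and leaves a dynamic program with $2^{O(L)}$ states.

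\subsection{Abstracting away the samples}

The samples are used only through the following result, which we state in the form of \cite[Fact 2]{LS}.

\begin{theorem}[\cite{ADLS}]\label{thm:adls}
With $\wt O(k/\eps^2)$ samples and time, one can compute a piecewise polynomial $h$ with $O(k)$ pieces of degree $O(\log1/\eps)$ such that, with probability at least $0.95$, $\norm{f-h}_1\le4\inf_g\norm{f-g}_1+\eps$, where $g$ ranges over $k$-GMMs.
\end{theorem}

From now on $h$ is such a function. It is integrable, so it vanishes outside its $O(k)$ bounded pieces, and $\norm h_1=O(1)$. We may assume $h\ne0$.

\subsection{Hypothesis testing for model selection}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
We use the reduction of \cite{LLM}. Compute $\wh{\mcl M}$ by Theorem~\ref{thm:main}, and estimate $\TV(\wh{\mcl M},f)=\mathbb E_{x\sim\wh{\mcl M}}(1-f(x)/\wh{\mcl M}(x))_+$ to within $\eps$ from $O(1/\eps^2)$ draws. The distance is $O(\eps)$ with probability $0.9$ in the first case, and exceeds $C\eps$ in the second.
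\end{proof}

\subsection{Paper organization and conventions}

Appendix~\ref{sec:few} gives the local solver. Appendix~\ref{sec:cut} shows how to multiply Gaussians by cutoffs, and Appendix~\ref{sec:sep} proves the stability estimate. Appendix~\ref{sec:full} combines them to prove Theorem~\ref{thm:main}. Standard facts are collected in Appendix~\ref{sec:tools}.

We fix
\[
L=\lceil C_0\log(k/\eps)\rceil,\qquad b=\lceil L/\log L\rceil,\qquad\rho=4\sqrt L,\qquad R=L^{4C_1},
\]
where $C_1\ge2$ is the constant of Lemma~\ref{lem:core}. The constant $C_0$ is chosen last and no other constant depends on it, so $L$ exceeds any constant that we meet. A quantity is \emph{negligible}, written $\negl$, if it is at most $(kL)^{O(1)}e^{-L}$.

We write $G_{\mu,\sigma^2}$ for the density of $N(\mu,\sigma^2)$. Its \emph{width} is $\sigma$ and its \emph{significant interval} is $S(G)=[\mu\pm\rho\sigma]$, outside which it has mass at most $2e^{-8L}$. A \emph{mixture} is a nonnegative combination of Gaussians, and its \emph{mass} need not be $1$. For a combination $D$ of Gaussians, $D_{>\tau}$ and $D_{\le\tau}$ are the sums of the terms of width $>\tau$ and $\le\tau$. We put $\norm F_\Omega=\int_\Omega|F|$. For an interval $I$, $cI$ is the concentric interval $c$ times as long, $I^+=1.2I$ and $I^-=0.8I$.

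\begin{thebibliography}{99}\small
\bibitem{ADLS} J.~Acharya, I.~Diakonikolas, J.~Li and L.~Schmidt. Sample-optimal density estimation in nearly-linear time. \emph{SODA}, 2017.
\bibitem{AJOS} J.~Acharya, A.~Jafarpour, A.~Orlitsky and A.~T. Suresh. Near-optimal-sample estimators for spherical Gaussian mixtures. arXiv:1402.4746.
\bibitem{Ang} S.~Angenent. The zero set of a solution of a parabolic equation. \emph{J. Reine Angew. Math.} 390, 1988.
\bibitem{Arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{AMNSW} S.~Arya, D.~Mount, N.~Netanyahu, R.~Silverman and A.~Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. \emph{J. ACM} 45, 1998.
\bibitem{Baker} B.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{J. ACM} 41, 1994.
\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
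\bibitem{BSZ} A.~Bhaskara, A.~Suresh and M.~Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. \emph{AISTATS}, 2015.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{CDSS} S.-O. Chan, I.~Diakonikolas, R.~Servedio and X.~Sun. Efficient density estimation via piecewise polynomial approximation. \emph{STOC}, 2014.
\bibitem{CL} S.~Compton and J.~Li. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.
\bibitem{DK} C.~Daskalakis and G.~Kamath. Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians. \emph{COLT}, 2014.
\bibitem{Evans} L.~C. Evans. \emph{Partial Differential Equations}, 2nd ed. AMS, 2010.
\bibitem{GN} \'E.~Gassiat and Z.~Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.
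\bibitem{Gon} T.~Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.} 38, 1985.
\bibitem{HC} H.~He and G.~Cheng. Sharp proper estimation of fixed-component Gaussian location mixtures in polynomial time. arXiv:2608.12701.
\bibitem{KMV} A.~T. Kalai, A.~Moitra and G.~Valiant. Efficiently learning mixtures of two Gaussians. \emph{STOC}, 2010.
\bibitem{LS} J.~Li and L.~Schmidt. Robust and proper learning for mixtures of Gaussians via systems of polynomial inequalities. \emph{COLT}, 2017. Numbering follows arXiv:1506.01367.
\bibitem{LLM} A.~Liu, J.~Li and A.~Moitra. Robust model selection and nearly-proper learning for GMMs. \emph{NeurIPS}, 2022. arXiv:2106.02774.
\bibitem{MW} Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances. arXiv:2612.49006.
\bibitem{NLRH} H.~Nguyen, D.~Le, A.~Rinaldo and N.~Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
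\bibitem{PW} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\bibitem{Sturm} C.~Sturm. M\'emoire sur une classe d'\'equations \`a diff\'erences partielles. \emph{J. Math. Pures Appl.} 1, 1836.
\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. arXiv:1807.07237.
\bibitem{ZZ} Y.~Zhang and Q.~Zhang. Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
\end{thebibliography}

\appendix

\section{Few-Component Case: Learning GMMs}\label{sec:few}

We first replace Gaussians by piecewise polynomials, as in \cite{LS}.

\begin{definition}[Height]
By Fact~\ref{fact:taylor}, the Taylor polynomial of a Gaussian $G$ at its mean, of a fixed degree $O(L)$, equals $(1\pm e^{-L})G$ on $S(G)$. Let $\wt G$ be this polynomial on $S(G)$ and $0$ elsewhere, and extend the notation linearly. The \emph{height} of a mixture $Z$ at a given point $x_0$ is $H(Z)=\wt Z(x_0)$.
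\end{definition}

\begin{lemma}\label{lem:solver}
Let $n\le4b$ and let $\Omega$ be a union of at most two intervals. Let $F$ be a piecewise polynomial on $\Omega$ with $O(L)$ pieces, degree $O(L)$ and $\norm F_\Omega=O(L)$. Let $\mcl C$ be one of the following classes.
\begin{enumerate}
\item[(a)] The mixtures with at most $n$ components and mass at most $1$ that satisfy given constraints of two kinds. The first is an efficiently checkable condition on how the widths compare with $\poly(L)$ given numbers. The second is an upper bound on the height of the components whose widths lie between two of these numbers. We assume $0\in\mcl C$.
\item[(b)] For $\Omega=I^+$, the sums $A+A'$ of two mixtures of mass at most $1$, where $A$ has at most $n$ components and $A'$ uses only the $O(L)$ Gaussians $G_{y,\tau^2}$ with $\tau=|I|/(2\rho)$ and $y\in3I\cap(\tau/\sqrt L)\mathbb Z$.
\end{enumerate}
Then in deterministic time $2^{O(L)}$ we can find $Z\in\mcl C$ with
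\[
\norm{F-Z}_\Omega\le O\Big(\inf_{Z^*\in\mcl C}\norm{F-Z^*}_\Omega\Big)+\negl\,.
\]
\end{lemma}

\begin{proof}
(a) It suffices to fit $\wt Z$. There are at most $3n$ unknowns $w_i,\mu_i,\sigma_i$. Enumerate the number of components, the positions of the widths among the given numbers, and the order of the points $\mu_i\pm\rho\sigma_i$ among themselves, $x_0$, the breakpoints of $F$ and the endpoints of $\Omega$. There are $L^{O(n)}=2^{O(L)}$ such types.

Within one type, $F-\wt Z$ has $O(L)$ polynomial pieces. Their endpoints and coefficients, and the heights, are rational functions of the unknowns of degree $\poly(L)$, with denominators that are monomials in the $\sigma_i$. By Fact~\ref{fact:poly}(i), Riemann sums with $L^3$ equally spaced points per piece give $\norm{F-\wt Z}_\Omega$ up to a factor $2$. This surrogate is a sum of $\poly(L)$ absolute values. Enumerate their realizable sign patterns by Fact~\ref{fact:bpr}. For each pattern and each threshold $2^ie^{-L}$ with $0\le i\le2L$, use the same fact to look for a feasible point whose surrogate is below the threshold. Return a point for the smallest successful threshold. The time is $L^{O(n)}$.

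(b) Let $a$ be the weight vector of $A'$. By Fact~\ref{fact:taylor} we may replace $A'$ on $\Omega$ by a polynomial $\mathsf Pa$ of degree $O(L)$ that is linear in $a$. Let $\mathsf S$ map a function to its integrals over the $O(L)$ intervals of Fact~\ref{fact:poly}(ii). Fix $A$, put $r=F-\wt A$, and let $a$ minimize $\norm{\mathsf S(r-\mathsf Pa)}_1$ subject to $a\ge0$ and $\sum a_y\le1$. For every feasible $a^*$,
\[
\norm{\mathsf Pa-\mathsf Pa^*}_\Omega\le2\norm{\mathsf S(\mathsf Pa-\mathsf Pa^*)}_1\le4\norm{\mathsf S(r-\mathsf Pa^*)}_1\le4\norm{r-\mathsf Pa^*}_\Omega\,.
\]
So $a$ is optimal for the $L^1$ loss up to a factor $5$.

In standard form, this linear program has $O(L)$ variables and equations, and only its right side depends on $A$. It has an optimal basic solution. Each of its $2^{O(L)}$ bases expresses $a$ as a fixed affine function of $\mathsf Sr$. For each basis, substitute this expression for $a$, impose $a\ge0$ and $\sum a_y\le1$, and proceed as in (a), including the endpoints of the intervals defining $\mathsf S$ in the order type. Only the parameters of $A$ remain as unknowns.
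\end{proof}

\section{Function Approximations Using Gaussians}\label{sec:cut}

Here we approximate the product of a Gaussian and a cutoff by a mixture. The precision $\ell$ is a parameter, because loans will be cut at less than full precision. The first lemma is a form of the grid expansion in \cite[Appendix B]{LLM}.

\begin{lemma}\label{lem:grid}
Let $G=G_{\mu,\sigma^2}$, $\ell\ge1$ and $\tau\le\sigma/2$. The mixture
\[
\frac1{1+e^{-\ell}}\sum_{y\in(\tau/\sqrt\ell)\mathbb Z,\ |y-\mu|\le4\sqrt\ell\sigma}\frac\tau{\sqrt\ell}\,G_{\mu,\sigma^2-\tau^2}(y)\,G_{y,\tau^2}\,,
\]
called the \emph{expansion of $G$ at width $\tau$}, is at most $G$ pointwise and is within $3e^{-\ell}$ of $G$ in $L^1$.
\end{lemma}

\begin{proof}
For fixed $x$, the product $G_{\mu,\sigma^2-\tau^2}(y)G_{y,\tau^2}(x)$ is $G(x)$ times a Gaussian density in $y$ of variance at least $3\tau^2/4$. By Poisson summation, the sum over the whole grid equals $G(x)$ up to relative error $2\sum_{j\ge1}e^{-3\pi^2j^2\ell/2}\le e^{-\ell}$. Each omitted Gaussian has at least half its mass outside $[\mu\pm4\sqrt\ell\sigma]$, so the omitted weight is at most $4e^{-8\ell}\le e^{-\ell}$.
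\end{proof}

\begin{definition}[Cuts and cutoffs]
A \emph{cut} $a$ has a center $x_a$ and a width $s_a$ that is a power of two. Its \emph{zone} is $[x_a\pm\rho s_a]$ and its \emph{step} is $\theta_a=\int_{y>x_a}G_{y,s_a^2}\,dy$. Cuts are \emph{separated} if $|x_a-x_{a'}|\ge L\max(s_a,s_{a'})$ whenever $a\ne a'$. A \emph{cutoff} is an alternating sum $\theta_{a_1}-\theta_{a_2}+\dots-\theta_{a_r}$ over separated cuts in increasing order, or one minus such a sum.

The \emph{dictionary} $\mcl D_\ell(a,\sigma)$ consists of the $G_{y,\tau^2}$ with $\tau\in[s_a/4,\sigma]$ a power of two, $y\in(\tau/\sqrt\ell)\mathbb Z$ and $|y-x_a|\le200\sqrt\ell\,\tau$. It has $O(\ell\log(2+\sigma/s_a))$ elements.
\end{definition}

\begin{lemma}\label{lem:cut}
Let $1\le\ell\le L$, let $\psi$ be a cutoff with $r$ cuts, and let $G$ have width $\sigma$. Suppose that $\sigma\ge s_a$ for every cut $a$ of $\psi$ whose zone meets $S(G)$. Then we can efficiently compute a mixture of $G$ and elements of $\bigcup_a\mcl D_\ell(a,\sigma)$ that is within $O(r\sqrt\ell\,e^{-\ell})$ of $\psi G$ in $L^1$.
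\end{lemma}

\begin{proof}
In this proof, define zones and significant intervals with $\lambda=4\sqrt\ell$ in place of $\rho$. The hypothesis remains true. Call a Gaussian \emph{active at $a$} if its significant interval meets the zone of $a$.

Start from $G$ and process Gaussians in decreasing order of width, merging duplicates. If one of width $\sigma'\ge4s_a$ is active at $a$, expand it at the power of two $\tau\in(\sigma'/4,\sigma'/2]$. The new means are within $9\lambda\tau$ of $x_a$, so the new Gaussians are in the dictionary. A Gaussian active at a cut $a'$ always has width at least $s_{a'}$. Indeed $\tau>s_a$, and a new Gaussian active at $a'\ne a$ with $\tau<s_{a'}$ would force $|x_a-x_{a'}|\le11\lambda s_{a'}$, contrary to separation.

The current mixture is always at most $G\le1/\sigma$. The Gaussians of width $\sigma'$ expanded on account of $a$ are concentrated within $3\lambda\sigma'$ of $x_a$, so their total weight is $O(\lambda\sigma'/\sigma)$. Summing over widths and cuts, the expansions cause an error $O(r\lambda e^{-\ell})$.

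Now multiply by $\psi$. On the significant interval of an inactive Gaussian, $\psi$ is within $O(re^{-\ell})$ of $0$ or of $1$, and we discard or keep the Gaussian accordingly. A Gaussian $G'$ active at $a$ has width in $[s_a,4s_a)$ and, by separation, is active at no other cut. So $\psi G'$ is within $O(re^{-\ell})$ of $\theta_aG'$ or $(1-\theta_a)G'$. Each of these is an integral of $G_{y,s_a^2}G'$ over a half-line, and hence a continuous mixture of Gaussians with width in $[s_a/\sqrt2,s_a]$. It is at most $G'$, so the means outside $S(G')$ carry weight $O(e^{-\ell})$. Discard those and expand the others at width $s_a/4$. The resulting means are within $10\lambda s_a$ of $x_a$, so these Gaussians are in the dictionary. Their weights are one-dimensional Gaussian integrals.
\end{proof}

\section{Separating Scales}\label{sec:sep}

We now show that if a signed combination of Gaussians is small, then so is its wide part. For $D=\sum c_iG_{\mu_i,\sigma_i^2}$ define
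\[
D^{[\tau]}=\sum_{\sigma_i>\tau}c_iG_{\mu_i,\sigma_i^2-\tau^2}\,,\qquad\text{so that}\qquad D_{>\tau}=D^{[\tau]}*G_{0,\tau^2}\,.
\]
Call $\tau$ \emph{clear} for $D$ if $|\sigma_i^2/\tau^2-1|\ge L^{-2}$ for all $i$. Below, $\xi$ is a standard normal variable.

\subsection{One Scale}

For a real polynomial $q\ne0$ and $s>0$, let $\phi(\cdot,v)=(qG_{0,s^2})*G_{0,v}$. Completing the square gives $\phi(y,v)=q_v(y)G_{0,s^2+v}(y)$, where, with $\alpha=s^2/(s^2+v)$ and $\beta^2=\alpha v$,
\begin{equation}\label{eq:qv}
q_v(y)=\mathbb E\,q(\alpha y+\beta\xi),\qquad q(x)=\mathbb E\,q_v\big((x+i\beta\xi)/\alpha\big)\,.
\end{equation}
We recall the proof of Sturm's theorem \cite{Sturm,Ang} in this setting.

\begin{claim}\label{claim:sturm}
If $\phi=\partial_y\phi=0$ at $m$ distinct points $(y_i,v_i)$ with $0<v_i<v$, then $q_v$ has at most $\deg q-2m$ real roots, counted with multiplicity.
\end{claim}

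\begin{proof}
The degree of $q_v$ is constant, so its complex roots move continuously with $v$. Let $y_0$ be a real root of $q_{v_0}$ of multiplicity $j$. Since $\phi$ is analytic and $\partial_v\phi=\frac12\partial_y^2\phi$, the function $t^{-j}\phi(y_0+tz,v_0\pm t^2)$ converges as $t\to0$, locally uniformly in $z\in\mathbb C$, to a nonzero multiple of $\mathbb E(z+\sqrt{\pm1}\,\xi)^j$. With the minus sign this is a Hermite polynomial, which has $j$ simple real roots. With the plus sign the roots are rotated to the imaginary axis. By Hurwitz's theorem and conjugation symmetry, $y_0$ accounts for $j$ real roots just before $v_0$ and for $j\bmod2$ just after. So the number of real roots never increases, and each multiple root lowers it by at least two.
\end{proof}

\begin{lemma}\label{lem:core}
There is an absolute constant $C_1$ with the following property. Let $E$ be a combination of at most $n$ Gaussians, where $1\le n\le L$ and $\sum|c_i|\le2$, and let $\tau$ be clear for $E$. Let $K\subset[y_0\pm\tau]$ be an interval of length $\tau/L^2$. If $\norm E_K\le\nu$ and $\nu\ge e^{-L}$, then
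\[
\tau\,|E^{[\tau]}(y_0)|\le\nu L^{C_1n}\,.
\]
\end{lemma}

\begin{proof}
Rescale and translate so that $\tau=1$ and $K$ is centered at $0$. Put $\delta=1/(2L)$ and $s=L^{-3}$. For $1\le v\le1+\delta^2$ let $u(y,v)=\sum_{\sigma_i>1}c_iG_{\mu_i,\sigma_i^2-v}(y)$, which is well defined because $1$ is clear. We first show that for each such $v$ and each interval $K'\subset[-2,2]$ of length $t\le1$,
\begin{equation}\label{eq:min}
\min_{y\in K'}|u(y,v)|\le\nu L^{O(n)}t^{-(2n+1)}\,.
\end{equation}

We may assume $u(\cdot,v)\not\equiv0$. Let it change sign at $z$ points, and let $E$ have $m$ distinct Gaussians of width less than $1$. By Fact~\ref{fact:kmv}, $2m+z\le2n$. Choose $q\ne0$ of degree at most $2m+z$ satisfying the following $2m+z$ linear conditions: $\phi=\partial_y\phi=0$ at $(\mu_i,\sigma_i^2)$ whenever $\sigma_i<1$, and $\phi(\cdot,v)=0$ at the $z$ sign changes. By Claim~\ref{claim:sturm}, these $z$ points are the only real roots of $q_v$, and they are simple. Hence $\phi(\cdot,v)u(\cdot,v)$ has constant sign. Since $\int qG_{0,s^2}G_{\mu,\sigma^2}=\phi(\mu,\sigma^2)$, we get
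\begin{equation}\label{eq:dual}
\int|\phi(y,v)u(y,v)|\,dy=\Big|\sum_{\sigma_i>1}c_i\phi(\mu_i,\sigma_i^2)\Big|=\Big|\int qG_{0,s^2}E\Big|\,.
\end{equation}

Scale $q$ so that $q_v(y)=\prod_j(y-\zeta_j)/(1+|\zeta_j|)$. Then $|q_v(w)|\le(1+|w|)^{2n}$ for complex $w$, and \eqref{eq:qv} gives $|q(x)|\le L^{O(n)}(1+|x|)^{2n}$. As $K=[\pm Ls/2]$, the function $|q|G_{0,s^2}$ is at most $L^{O(n)}$ on $K$ and at most $L^{O(n)}e^{-L}$ outside it. So \eqref{eq:dual} is at most $\nu L^{O(n)}$. On the other hand, half of $K'$ is at distance at least $t/(8n)$ from every $\zeta_j$, and there $|\phi(y,v)|=\Omega((t/32n)^{2n})$. This proves \eqref{eq:min}.

We pass to a pointwise bound by a standard weighted maximum argument. Let $N=2n+1$ and $d(y,v)=\delta-\max(|y-y_0|,\sqrt{v-1})$. Let $(y_*,v_*)$ maximize $d^N|u|$ over $\{d\ge0\}$, and write $d_*,u_*$ for the values of $d,|u|$ there. We may assume that both are positive. Put $t=d_*/(2N)$. On the box $|y-y_*|\le t$, $v_*\le v\le v_*+t^2$ we have $d\ge d_*-t$, and therefore $|u|\le2u_*$. The function $u$ solves the heat equation with time $-v$. The interior gradient estimate \cite[\S2.3.3]{Evans} gives $|\partial_yu(y,v_*)|=O(u_*/t)$ for $|y-y_*|\le t/2$. So $|u(\cdot,v_*)|\ge u_*/2$ on an interval of length $\Omega(t)$. By \eqref{eq:min},
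\[
\delta^N|u(y_0,1)|\le d_*^Nu_*\le\nu L^{O(n)}\,.\qedhere
\]
\end{proof}

\subsection{Many Scales}

The loss in Lemma~\ref{lem:core} counts every component. Iterating the lemma makes distant scales count exponentially less.

\begin{definition}[Load]\label{def:load}
Fix $\tau_0>0$ and an integer $M$. Let $n_i(D)$ be the number of terms of $D$ with width in $[R^{i-1}\tau_0,R^{i+2}\tau_0)$. The \emph{load} of $D$ at $j$ is $\Lambda_j(D)=\sum_{j\le i<M}2^{j-i}n_i(D)$.
\end{definition}

If $D$ has $n$ terms then $\sum_j\Lambda_j(D)\le6n$.

\begin{lemma}\label{lem:scales}
Let $D$ have at most $L/2$ terms, with $\sum|c_i|\le2$. Let $\Omega$ contain $\{x:\tau_0/R\le|x-x_0|\le R^M\tau_0/4\}$. Put
\[
\nu=e^{-L}+\norm D_\Omega,\qquad U(\tau)=\norm{D^{[\tau]}}_{[x_0\pm\rho\tau]}\,.
\]
Then for $1\le j<M$ and every clear $\tau\in[R^j\tau_0,2R^j\tau_0]$,
\[
U(\tau)\le\nu\exp\Big(O\big((\Lambda_j(D)+1)\log L+2^{j-M}L\big)\Big)\,.
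\]
\end{lemma}

\begin{proof}
Write $\gamma(\tau)=\log^+(U(\tau)/\nu)$, which is always at most $L+1$. Choose a clear $\bar\tau\in[R^{j+1}\tau_0,2R^{j+1}\tau_0]$; one exists because $D$ has at most $L/2$ terms. It suffices to prove
\begin{equation}\label{eq:rec}
\gamma(\tau)\le\tfrac12\gamma(\bar\tau)+C_1(n_j(D)+3)\log L\,,
\end{equation}
since iterating this up to index $M$ gives the lemma.

Let $d=\lceil2\gamma(\bar\tau)/\log R\rceil=O(b)$. We first compress $D_{>\bar\tau}$ to $d+1$ terms. We have
\[
(D_{>\bar\tau})^{[\tau]}=\int D^{[\bar\tau]}(z)\,G_{z,\bar\tau^2-\tau^2}\,dz\,.
\]
On $Y=[x_0\pm3\rho\tau]$, the range $|z-x_0|>\rho\bar\tau$ contributes at most $e^{-L}/\bar\tau$. By Carath\'eodory's theorem there is a combination $D'$ of at most $d+1$ Gaussians of width $\bar\tau$, with absolute weights summing to at most $U(\bar\tau)$, such that $D'^{[\tau]}$ has the same first $d$ Taylor coefficients at $x_0$ as the rest of the integral. By Fact~\ref{fact:taylor},
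\[
|(D_{>\bar\tau}-D')^{[\tau]}|\le\big(e^{-L}+4U(\bar\tau)R^{-d/2}\big)/\bar\tau\le5\nu/\bar\tau\qquad\text{on }Y.
\]
Convolving with $G_{0,\tau^2}$ gives $|D_{>\bar\tau}-D'|\le\nu/\tau$ on $[x_0\pm2\rho\tau]$.

Let $E$ be the sum of $D'$ and the terms of $D$ with width in $[\tau/L^2,\bar\tau]$. It has at most $n_j(D)+d+1\le L$ terms, its absolute weights sum to at most $2$, and $\tau$ is clear for it. Also $|E^{[\tau]}-D^{[\tau]}|\le\nu/\tau$ on $Y$.

Fix $y_0\in[x_0\pm\rho\tau]$. The terms of $D$ narrower than $\tau/L^2$ have at most $L$ significant intervals, each of length at most $2\rho\tau/L^2$. So some interval $K\subset[y_0\pm\tau]$ of length $\tau/L^2$ misses all of them and also misses $[x_0\pm\tau_0/R]$. Then $K\subset\Omega$ and $\norm E_K\le3\nu$. Applying Lemma~\ref{lem:core} and integrating over $y_0$ gives $U(\tau)\le\nu L^{C_1(n_j(D)+d+2)}$. Since $\log R=4C_1\log L$, this implies \eqref{eq:rec}.
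\end{proof}

\section{Nearly-Properly Learning GMMs: Full Version}\label{sec:full}

Fix a $k$-GMM $g$, unknown to the algorithm. We will compute a mixture with $O(k\log^3L)$ components whose distance from $h$ is $O(\norm{h-g}_1)+\negl$. If $k\le b$, Lemma~\ref{lem:solver}(a) does this with $n=k$ and $\Omega=\mathbb R$. So assume $k>b$.

\subsection{Building Blocks}

Let $\eta=4^{-L}$. For each bounded piece $K$ of $h$ take the points $\min K+i\eta^3|K|$ with $i\in\mathbb Z$, $|i|\le\eta^{-5}$. Their union $\mcl G$ has size $2^{O(L)}$ and contains the breakpoints of $h$.

\begin{claim}\label{claim:round}
At the cost of a negligible increase in $\norm{h-g}_1$, we may assume that $g$ is a mixture of mass at most $1$, with at most $k$ components, whose significant intervals have distinct endpoints in $\mcl G$.
\end{claim}

\begin{proof}
Consider a component $wG$ of width $\sigma$. If $S(G)$ meets a piece $K$ with $\eta\le\sigma/|K|\le1/\eta$, move its endpoints by $O(k)$ steps of size $\eta^3|K|$ to unused grid points. This changes $G$ negligibly.

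Otherwise let $Y$ be $S(G)$ minus the pieces shorter than $\eta\sigma$. Then $G$ has negligible mass outside $Y$. Every piece meeting $Y$ is longer than $\sigma/\eta$, so $\norm h_Y=\negl$ by Fact~\ref{fact:poly}(i). Delete the component. Since $|h-(g-wG)|\le|h-g|+2|h|$, the error grows negligibly on $Y$, and it also grows negligibly outside $Y$.
\end{proof}

Let $\Delta$ be the least power of two that is at least the diameter of $\mcl G$. The \emph{root} $I_0$ has length $4\Delta$, and its left endpoint is uniformly random in $[\min\mcl G-2\Delta,\min\mcl G-\Delta]$. Thus $\mcl G$ lies in its middle half. Let $\mcl I$ be the family of dyadic subintervals $I$ of $I_0$ such that $7I$ meets $\mcl G$ and $|\log_2(|I|/|x-x'|)|\le L^4$ for some distinct $x,x'\in\mcl G$. It has size $2^{O(L)}$.

\paragraph{Plans.}
A \emph{plan} is a rooted tree. Each node has a \emph{state} $(I,W)$, where $I\in\mcl I$ and $W$ is the committed mixture. The root has state $(I_0,0)$. Every operation has a \emph{price}, which will bound the number of Gaussians, and a \emph{charge}, which will bound the error.

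A node may first be \emph{reset}, which replaces $W$ by $0$. A \emph{paid} reset has price $b$ and no charge. A \emph{free} reset has no price and charge $\norm W_{I^+}$. The node then makes one of three moves. Put $n=4b$.

\begin{description}
\item[Split] (price $1$, no charge). The children are the two halves of $I$, each with the same $W$.

\item[Leaf] (price $1$). Let $\Omega=I^+$. Fit $Z$ to $h-W$ by Lemma~\ref{lem:solver}(b). The charge is $\norm{h-W-Z}_\Omega$.

\item[Jump] (price $\lceil\log L\rceil$). Choose a \emph{hole} $I'$ in the middle half of $I$ with $|I'|\le|I|/R^{10}$. Heights are taken at the center $x_0$ of $I'$. Put
\[
\Omega=I^+\setminus I'^-,\qquad\tau_0=R^3|I'|,\qquad M=\min\big(2b,\lfloor\log_R(|I|/\tau_0)\rfloor\big),
\]
and let $P$ be the largest integer with $2^{P+1}\le M$. The move also chooses the following \emph{advice}.
\begin{itemize}
\item For $1\le p\le P$: an integer $j_p\in[2^{p-1},2^p)$ and a threshold $\tau_p\in\{(1+i/L)R^{j_p}\tau_0:0\le i\le L\}$.
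\item For $0\le p\le P$: a bound $H_p\in\{(1+L^{-2})^ie^{-2L}/|I'|:0\le i\le3L^3\}$ and a fraction $t_p\in\{2^{-i}:0\le i\le2L\}$.
\end{itemize}
Set $j_0=0$ and $\tau_{P+1}=\infty$. For a mixture $Z$, let $Z_p$ be its part with widths in $(\tau_p,\tau_{p+1}]$. Fit $Z$ to $h-W$ by Lemma~\ref{lem:solver}(a), subject to
\begin{equation}\label{eq:cons}
\tau_p\text{ is clear for }Z\text{ and }\Lambda_{j_p}(Z)\le12n/2^p\quad(p\ge1),\qquad H(Z_p)\le H_p\quad(p\ge0).
\end{equation}
The \emph{loan} $B_p$ is $t_p$ times the weighted component of $Z_p$ with the greatest height, or $0$ if $H(Z_p)=0$. Put $V=Z_{>\tau_0}-\sum_pB_p$. The only child has state $(I',W+V)$.

For a nonzero loan $B$ of width $\sigma$ define
\begin{equation}\label{eq:kappa}
m=\log_2\frac{\min(\sigma,|I|)}{|I'|},\qquad\ell=\frac{C_3L\log L}m,\qquad\kappa(B)=H(B)\,|I'|\,\min(1,e^{m-\ell}),
\end{equation}
where the constant $C_3$ is fixed in Lemma~\ref{lem:jump}, and let $\kappa(0)=0$. The charge is $\norm{h-W-Z}_\Omega+\sum_p\kappa(B_p)$.
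\end{description}

We impose three rules. Each $\Omega$ contains at most $L$ breakpoints of $h$. Consecutive moves on a downward path with no reset between them have total price at most $2b$. A \emph{long} jump, meaning one with $|I|/|I'|>2^{L^3}$, is followed at once by a reset.

In every state, $W$ has mass at most $2b$ and all its widths exceed $R^3|I|$. By Fact~\ref{fact:taylor}, it is negligibly close on $I^+$ to a polynomial of degree $O(L)$. We use this polynomial in place of $W$ when calling Lemma~\ref{lem:solver}.

\begin{lemma}\label{lem:dp}
Given $\Pi\le\poly(kL)$, in time $2^{O(L)}$ we can find a plan of total price at most $\Pi$ whose total charge is minimal up to $\negl$, if any such plan exists.
\end{lemma}

\begin{proof}
The solver is deterministic, so a state is determined by its interval and the moves made since the last reset. The earlier intervals are dyadic ancestors of the current one. A split is therefore recorded in $O(1)$ bits, and a jump that is not long is recorded, with its length and advice, in $O(\log^2L)$ bits. This is $O(\log L)$ bits per unit of price, so the history has $O(b\log L)=O(L)$ bits. A long jump can only be the last move of a history, and it adds $O(L)$ bits. So there are $2^{O(L)}$ histories and moves. Charges can be computed up to $\negl$ by replacing Gaussians with piecewise polynomials. Proceeding from short intervals to long ones, compute the least charge of a subtree for each history and each price.
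\end{proof}

The next lemma turns any plan into a mixture, whether or not its advice is correct.

\begin{lemma}\label{lem:glue}
From a plan of price $\Pi\le\poly(kL)$ and charge $\Xi$, we can compute in time $2^{O(L)}$ a mixture $\wh g$ with $O(\Pi L\log L)$ components and $\norm{h-\wh g}_1\le O(\Xi)+\negl$.
\end{lemma}

\begin{proof}
The leaves and the annuli $I\setminus I'$ of the jumps partition $I_0$. Call them \emph{regions}.

\emph{Placing the cuts.} For an endpoint $e$ of a node, let $d_e$ and $\bar d_e$ be the least and greatest lengths of nodes with that endpoint. A hole shares no endpoint with its parent, so every dyadic length between $d_e$ and $\bar d_e$ occurs. There are at most $\Pi$ nodes, and hence
\begin{equation}\label{eq:depth}
\sum_e\log_2(\bar d_e/d_e)\le2\Pi\,.
\end{equation}
Attach to $e$ a cut $a$ with $d_e/(2L^3)<s_a\le d_e/L^3$ and $|x_a-e|\le d_e/20$. Choose $x_a$ so that the zone misses the significant interval of every Gaussian narrower than $s_a$ in the fits of the regions adjacent to $e$. There are $O(L)$ such Gaussians and each excludes a length at most $4\rho s_a$, so this is possible. Every other endpoint is at distance at least $d_e/4$ from $e$, so the cuts are separated.

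For a node $I$ let $\chi_I$ be the step of its left endpoint minus the step of its right endpoint. Put $\psi=\chi_I$ for a leaf and $\psi=\chi_I-\chi_{I'}$ for a jump. These functions sum to $\chi_{I_0}$. Each is bounded by $2$ and is uniformly negligible outside its $\Omega$. Therefore
\[
g_0=\sum_{\text{regions}}\psi\cdot(W+Z)
\]
satisfies $\norm{h-g_0}_1\le2\Xi+\negl$. Collecting the appearances of each $V$ gives
\[
g_0=\sum_{\text{leaves}}\chi_IZ+\sum_{\text{jumps}}\Big[(\chi_I-\chi_{I'})\Big(Z_{\le\tau_0}+\sum_pB_p\Big)+\Big(\chi_I-\sum_{I''}\chi_{I''}\Big)V\Big],
\]
where $I''$ runs over the maximal reset nodes contained in $I'$.

For a free reset $I''$, omit all terms $\chi_{I''}V$. They add up to $\chi_{I''}$ times the mixture that the reset discards, so the error is at most twice its charge, plus $\negl$. For a paid reset, omit $\chi_{I''}$ for the Gaussians wider than $e^L|I''|$, with negligible error. Every remaining term is a cutoff times a Gaussian with nonnegative weight.

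\emph{Terms other than loans.} Consider the terms of one region, with outer interval $I$. Expand each Gaussian wider than $|I|$ at width $|I|/2$, using Lemma~\ref{lem:grid} with $\ell=L$, and keep only the Gaussians whose significant intervals meet $I^+$. These come from a fixed set of size $O(L)$.

Now apply Lemma~\ref{lem:cut} with $\ell=L$. Its hypothesis holds at the endpoints of the region by the choice of the cuts. It holds at the endpoints of each $I''$ because the widths in $V$ exceed $|I'|$. At the cut $a$ of an endpoint $e$ we only use the dictionary $\mcl D_L(a,R^3\bar d_e)$, or $\mcl D_L(a,e^L\bar d_e)$ if $e$ is an endpoint of a paid reset. Each region also contributes $O(L)$ uncut Gaussians. By \eqref{eq:depth} and $L^2=O(bL\log L)$, the total is $O(\Pi L\log L)$. The error is negligible.

\emph{Loans.} Let $B\ne0$ be a loan of width $\sigma$, with $m,\ell$ as in \eqref{eq:kappa}. Put $\sigma_1=\min(\sigma,|I|)/R=2^m|I'|/R$, which is at least $R^2|I'|$. By Fact~\ref{fact:flat}, $B\le2H(B)$ on $[x_0\pm3\rho\sigma_1]$.

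If $\ell\le m$, omit $\chi_{I'}B$ and treat $\chi_IB$ as above. The error is $O(H(B)|I'|)+\negl=O(\kappa(B))+\negl$.

If $\ell>m$, treat $(\chi_I-\chi_{I'})B$ as above, with one change. During the expansions in Lemma~\ref{lem:cut}, set aside every Gaussian of width at most $\sigma_1$ that is active at a cut of $I'$. Near $I'$ we then use only widths between $\sigma_1/4$ and $R\sigma_1$, which is $O(L\log L)$ Gaussians. Those set aside have significant intervals inside $[x_0\pm3\rho\sigma_1]$, where $\chi_I=1\pm\negl$. Their sum is at most $B$, so their total weight is $O(\rho\sigma_1H(B))$, and also at most $1$. Multiply them by $1-\chi_{I'}$ using Lemma~\ref{lem:cut} at precision $\min(\ell,L)$. The error is
\[
O\big(\rho\sigma_1H(B)\sqrt L\,e^{-\ell}\big)+\negl=O(\kappa(B))+\negl\,.
\]
At each endpoint $e$ of $I'$, with cut $a$, this adds
\[
O\big(\ell m+L\log(|I'|/s_a)\big)=O\big(L\log L+L\log(\bar d_e/d_e)\big)
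\]
Gaussians. A jump has $O(\log L)$ loans and price $\lceil\log L\rceil$, and each $e$ is an endpoint of at most one hole. By \eqref{eq:depth}, all the loans together contribute $O(\Pi L\log L)$ Gaussians.
\end{proof}

\subsection{Structural Properties}

It remains to exhibit a good plan. We first choose its shape and then its advice. Let $\mcl E\subset\mcl G$ consist of the breakpoints of $h$ and the endpoints of the significant intervals of $g$, so that $|\mcl E|=O(k)$.

\begin{lemma}\label{lem:tree}
With probability at least $0.95$ over the root, there is a tree of resets, splits, leaves and jumps that obeys the rules for plans, has price $O((k/b)\log L)$, and has the following properties.
\begin{enumerate}
\item For each leaf, $3I$ contains at most $2b$ points of $\mcl E$.
\item For each jump, $R^2I\setminus I'^-$ contains at most $2b$ points of $\mcl E$.
\item At each free reset, $\norm g_{I^+\setminus I^-}=\negl$.
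\item Every real number lies in $O(1)$ of the sets $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call every $b$-th point of $\mcl E$ a \emph{marker}, together with the first and the last. The set $X$ of markers has size $O(k/b)$. An interval with no marker contains at most $b$ points of $\mcl E$, and one with a single marker contains at most $2b$. Call a dyadic interval $I$ \emph{crowded} if $3I$ contains at least two markers. Splitting all crowded intervals gives a finite tree whose leaves have property 1. We shorten it with jumps.

\emph{Runs.} Order $X$ by farthest-first traversal, and let $r_x$ be the distance from $x$ to the earlier markers, with $r_x=\infty$ for the first. A \emph{level} is a dyadic length $d\le|I_0|$, and levels are listed in decreasing order. Let $X_d=\{x:r_x\ge d/100\}$. Every marker is within $d/100$ of $X_d$. Call $x\in X_d$ \emph{isolated} at level $d$ if no other point of $X_d$ is within $R^2d$ of it. In that case every marker within $(R^2-1)d$ of $x$ is within $d/100$ of $x$.

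If $x\in X_d$ is not isolated, then $r_y\in[d/100,R^2d]$ for $y$ equal to $x$ or to one of its two neighbors in $X_d$. So there are $O(|X|\log L)$ non-isolated pairs $(x,d)$.

A \emph{run} of $x$ is a maximal sequence of consecutive levels at which $x$ is isolated. If a run ends at level $d$, then some $y\in X_{d/2}\setminus X_d$ is within $d/100$ of $x$. This $y$ determines the run, so there are at most $|X|$ finite runs. It also makes the dyadic interval containing $x$ crowded throughout the run. At a level $d$ of an infinite run, $x$ is the only marker within $(R^2-1)d$ of $x$. Thus each crowded interval of length $d$ is within $2d$ of some $x\in X_d$ that is either not isolated or in a finite run. Each pair $(x,d)$ accounts for $O(1)$ intervals.

\emph{Jumps.} Call a level of a finite run \emph{central} if $x$ lies in the middle half of its dyadic interval. This says that two consecutive binary digits of $x-\min I_0$ differ. The runs do not depend on the root, so for a given $x$ the levels $d\le\Delta$ are central independently with probability $1/2$.

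Let $I,I'$ be the intervals containing $x$ at the first and last central levels. If they exist and $|I|/|I'|\ge R^{10}$, replace everything between them by a jump. Applying isolation at the successive levels shows that all markers in $R^2I$ are within $|I'|/100$ of $x$, and hence in $I'^-$. This gives property 2. If the top interval of another run lies inside $I$, then its marker lies in $I'$, and isolation forces its level to be below $|I'|$. So different jumps do not conflict.

The jump removes the intervals accounted for by $(x,d)$ with $|I'|<d\le|I|/16$. In expectation, $O(\log L)$ levels of each finite run therefore remain. By Markov's inequality, with probability $0.99$ the tree has $O(|X|\log L)$ nodes.

\emph{Long jumps.} Suppose a finite run has more than $L^3$ levels. At most $2b$ points of $\mcl E$ have a distance from $x$ that lies between its last and first level. So among its last $L^3$ levels we can fix one, $d^*$, independently of the root, that is at least $5L$ levels from both ends of that stretch and such that no point of $\mcl E$ has distance from $x$ in $[2^{-5L}d^*,2^{5L}d^*]$.

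With probability $1-O(|X|2^{-L})$, every finite run of at least $L$ levels has a central level among its first $L$ and among its last $L$, and there is one among the $L$ levels after each $d^*$. Divide the jump in two at that level, and put a free reset at the intermediate node $I''$. The lower jump is not long, and both jumps have property 2. A significant interval of $g$ that meets $I''^+\setminus I''^-$ has length at least $2^{4L}|I''|$, which gives property 3. Every node is now within $O(L^3)$ levels of the root or of a level with a non-isolated point, and its dilation by $7$ contains a marker. So all nodes belong to $\mcl I$.

\emph{Paid resets.} There are at most $2|X|$ jumps, so the price so far is $O(|X|\log L)$. Let the depth of a node be the total price of the moves above it. For a residue $i$ modulo $b$, put a paid reset at each node that has no reset yet and for which $(\text{depth of parent},\text{depth of node}]$ contains an integer congruent to $i$. This enforces the bound $2b$ between resets. Averaging over $i$, some choice at most triples the price.

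\emph{Overlap.} Let $r(z)$ be the distance from $z$ to its second nearest marker. If $I$ is a leaf and $z\in I^+$, then $0.9|I|\le r(z)\le5|I|$. If $I$ is the top or the hole of a jump and $z\in I^+\setminus I^-$, then $|I|/10\le r(z)\le|I|$. A given $z$ lies in $I^+$ for only $O(1)$ dyadic intervals of length comparable to $r(z)$. The regions themselves are disjoint, so property 4 follows.
\end{proof}

The advice will maintain the following invariant, which says that we have not committed too much.

\begin{definition}[Safe state]
A state $(I,W)$ is \emph{safe} if $\norm{g-W-Q-g'}_{I^+}=\negl$, where $g'$ is the sum of some of the weighted components of $g$, $Q$ is a possibly continuous mixture with all widths at least $R|I|$, and $Q+g'$ has mass at most $1$.
\end{definition}

A state with $W=0$ is safe, and splitting preserves safety. Each jump below adds a negligible term to the error in this definition. There are at most $2b$ jumps between resets, so the error stays negligible.

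\begin{claim}\label{claim:leaf}
In the tree of Lemma~\ref{lem:tree}, a leaf with a safe state has charge $O(\norm{h-g}_\Omega)+\negl$, and a free reset of a safe state has negligible charge.
\end{claim}

\begin{proof}
At a leaf, at most $2b$ components of $g'$ have an endpoint in $3I$. The significant interval of any other component either misses $3I$, and we discard it, or covers $3I$. Expand the latter components and $Q$ at width $|I|/(2\rho)$ with $\ell=L$, and discard the means outside $3I$. This gives a member of the class in Lemma~\ref{lem:solver}(b) that is negligibly close to $g-W$ on $I^+$.

At a free reset, safety and property 3 give $\norm W_{I^+\setminus I^-}=\negl$. Each Gaussian in $W$ is wider than $R^3|I|$. By Fact~\ref{fact:flat}, it either has negligible mass on $I^+$ or is constant there up to a factor $2$. So $\norm W_{I^+}=\negl$.
\end{proof}

\begin{lemma}\label{lem:jump}
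Let $C_3$ be a large enough constant. For a jump in the tree of Lemma~\ref{lem:tree} that starts from a safe state, there is advice for which the child's state is safe and the charge is $O(\norm{h-g}_\Omega)+\negl$.
\end{lemma}

\begin{proof}
\emph{A sparse competitor.} Take the part of $Q+g'$ with widths at least $R|I|$. By Carath\'eodory's theorem, some mixture of at most $b+2$ of its Gaussians has the same mass and the same first $b$ Taylor coefficients at the center of $I$. By Fact~\ref{fact:taylor}, the two differ negligibly on $I^+$.

Of the other components of $g'$, discard those whose significant intervals miss $I^+$, and let $g''$ collect those whose significant intervals lie inside $I'^-$. Each remaining component has an endpoint in $R^2I\setminus I'^-$, so there are at most $2b$ of them. Together with the wide ones they form a mixture $T$ with at most $n$ components. The mass of $T+g''$ is at most $1$, and
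\begin{equation}\label{eq:T}
\norm{g-W-T-g''}_{I^+}=\negl,\qquad\norm{g-W-T}_\Omega=\negl\,.
\end{equation}

\emph{Thresholds and heights.} The loads of $T$ sum to at most $6n$, so we can choose $j_p\in[2^{p-1},2^p)$ with $\Lambda_{j_p}(T)\le12n/2^p$. Each component rules out at most one of the $L+1$ candidates for $\tau_p$, so we can choose $\tau_p$ clear for $T$. Let $H_p$ be the least allowed value that is at least $H(T_p)$. Then $T$ satisfies \eqref{eq:cons}. The fit $Z$ does not depend on the $t_p$. By Lemma~\ref{lem:solver} and \eqref{eq:T}, both $\norm{h-W-Z}_\Omega$ and
\[
\nu=e^{-L}+\norm{T-Z}_\Omega
\]
are $O(\norm{h-g}_\Omega)+\negl$.

\emph{The discrepancy at the hole.} Apply Lemma~\ref{lem:scales} to $D=T-Z$. For $p\ge1$ we have $\Lambda_{j_p}(D)\le24n/2^p$, $2^p\le b$ and $M-j_p\ge2^p$. Hence $U(\tau_p)\le\nu e^{O(L/2^p)}$. This also holds for $p=0$, because $U\le2$.

Put $\sigma_*=R|I'|$ and $Y=[x_0\pm2\rho\sigma_*]$, and write $F^\flat=F^{[\sigma_*]}$. Since $(D_{>\tau_p})^\flat=D^{[\tau_p]}*G_{0,\tau_p^2-\sigma_*^2}$, its absolute value on $Y$ is at most $(U(\tau_p)+e^{-L})/\tau_p$. Taking differences of consecutive $p$, we obtain an absolute constant $C_2$ with
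\begin{equation}\label{eq:delta}
|T_p^\flat-Z_p^\flat|\le\delta_p:=\nu e^{C_2L/2^p}/\tau_p\qquad\text{on }Y,\quad0\le p\le P.
\end{equation}

\emph{The loans restore positivity.} Let $t_p$ be the largest allowed fraction for which $H(B_p)\le4\delta_p$. One exists because $H(Z_p)\le1/\tau_p$ and $\nu\ge e^{-L}$. By Fact~\ref{fact:flat}, a Gaussian $G$ wider than $\tau_0$ satisfies $G^\flat=(1\pm L^{-2})H(G)$ on $Y$ if $H(G)>0$, and $\norm{G^\flat}_Y=\negl$ if $H(G)=0$. We claim that the negative part of $T_p^\flat-Z_p^\flat+B_p^\flat$ has negligible integral over $Y$.

If $t_p<1$, then $H(B_p)>2\delta_p$. So $B_p^\flat\ge\delta_p$ on $Y$, and the claim follows from \eqref{eq:delta}. If $t_p=1$, the loan removes the highest of at most $n$ components, so
\[
H(Z_p-B_p)\le(1-1/n)H_p\le(1-1/n)(1+L^{-2})H(T_p)+e^{-2L}/|I'|\,.
\]
The claim follows because $(1-1/n)(1+L^{-2})^2\le1-L^{-2}$ and $e^{-2L}|Y|/|I'|=\negl$.

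Summing over $p$, the function $u=(T_{>\tau_0}-V)^\flat$ has negligible negative part on $Y$. Let $Q'=(u_+1_Y)*G_{0,\sigma_*^2}$. This is a mixture of Gaussians of width $R|I'|$, and it is negligibly close on $I'^+$ to $u*G_{0,\sigma_*^2}=T_{>\tau_0}-V$. As $V$ has nonnegative weights, the mass of $Q'$ is at most that of $T_{>\tau_0}$. The mixture $T_{\le\tau_0}+g''$ consists of components of $g$. By \eqref{eq:T}, the state $(I',W+V)$ is safe.

\emph{The loans are cheap.} We show that $\kappa(B_p)\le4\nu/R^2$ for each of the $O(\log L)$ values of $p$, which completes the proof. Since $\tau_p\ge R^{3+j_p}|I'|$,
\[
H(B_p)|I'|\le\frac{4\nu}{R^2}\cdot e^{C_2L/2^p}R^{-2^{p-1}}\,.
\]
If $e^{C_2L/2^p}\le R^{2^{p-1}}$ we are done. Otherwise $4^p\log L=O(L)$. In that case the parameter $m$ of the loan is $O(2^p\log L)$. For $p<P$ this holds because its width is at most $\tau_{p+1}$. For $p=P$ we have $M<2^{P+2}=O(\sqrt b)$, so $M<2b$ and $|I|<R^{M+1}\tau_0$. Hence $m=O(L/2^p)$, while $\ell=\Omega(C_3L/2^p)$, with implied constants that do not depend on $C_3$. For large $C_3$ we get $e^{m-\ell}\le e^{-C_2L/2^p}$, as required.
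\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $h$ by Theorem~\ref{thm:adls}, and fix a $k$-GMM $g$ with $\TV(f,g)\le\OPT+\eps$. With probability $0.95$ we have $\norm{f-h}_1+\norm{h-g}_1=O(\OPT+\eps)$. If $k\le b$, obtain $\wh g$ directly from Lemma~\ref{lem:solver}(a).

Otherwise modify $g$ as in Claim~\ref{claim:round}. With probability $0.95$ the tree of Lemma~\ref{lem:tree} exists. Choose its advice from the top down by Lemma~\ref{lem:jump}. All states are then safe. By that lemma, Claim~\ref{claim:leaf} and property 4, the total charge is
\[
\sum_\Omega O(\norm{h-g}_\Omega)+\negl=O(\norm{h-g}_1)+\negl\,.
\]
Lemma~\ref{lem:dp}, with $\Pi=O((k/b)\log L)$, finds a plan satisfying the same bounds. Lemma~\ref{lem:glue} turns it into a mixture $\wh g$ with
\[
O\Big(\frac kb\log L\cdot L\log L\Big)=O(k\log^3L)
\]
components.

In both cases the time is $2^{O(L)}=\poly(k/\eps)$. For large $C_0$ the negligible terms are below $\eps$, so $\norm{f-\wh g}_1=O(\OPT+\eps)$. Dividing $\wh g$ by its mass at most doubles this error. If $\wh g=0$ or a step fails, return any Gaussian. Running the algorithm with a small constant multiple of $\eps$ gives the stated bound.
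\end{proof}

\section{Basic Tools}\label{sec:tools}

\subsection{Gaussians}

\begin{fact}\label{fact:taylor}
For a Gaussian of width $\sigma$, the Taylor polynomial of degree $d-1$ at any point $x_0$ has error at most $\sigma^{-1}(|x-x_0|/\sigma)^d/\sqrt{d!}$ at $x$. In particular, degree $O(L)$ gives error at most $e^{-10L}/\sigma$ when $|x-x_0|=O(\rho\sigma)$.
\end{fact}

\begin{proof}
Fourier inversion gives $|G_{0,1}^{(d)}|\le\mathbb E|\xi|^d\le\sqrt{d!}$.
\end{proof}

\begin{fact}\label{fact:flat}
Let $G=G_{\mu,\sigma^2}$ and $0\le s\le r\le\sigma/\rho^2$. If $x_0\in S(G)$, then $G_{\mu,\sigma^2-s^2}=(1\pm O(\rho r/\sigma))\,G(x_0)$ on $[x_0\pm r]$. Otherwise $G_{\mu,\sigma^2-s^2}$ has negligible mass on that interval.
\end{fact}

\begin{proof}
In the first case the logarithm of the ratio is $O(\rho r/\sigma+\rho^2s^2/\sigma^2)$. In the second, the interval is at distance at least $(\rho-1)\sigma$ from $\mu$.
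\end{proof}

\begin{fact}[\cite{KMV}]\label{fact:kmv}
A linear combination of $n\ge1$ Gaussians changes sign at most $2(n-1)$ times.
\end{fact}

The bound in \cite{KMV} counts zeros and assumes distinct variances. The form above follows because sign changes survive a small perturbation of the variances.

\subsection{Polynomials}

\begin{fact}\label{fact:poly}
Let $p$ be a polynomial of degree at most $d$ on a bounded interval $K$, where $d\ge1$.
\begin{enumerate}
\item[(i)] Both $\norm{p'}_K$ and $\sup_K|p|$ are $O(d^2\norm p_K/|K|)$.
\item[(ii)] There is a partition of $K$ into $7(d+1)$ intervals $K_i$, independent of $p$, with $\norm p_K\le2\sum_i|\int_{K_i}p|$.
\end{enumerate}
\end{fact}

\begin{proof}
The first bound in (i) is the $L^1$ Markov inequality \cite{BE}, and it implies the second. For (ii), take $K=[-1,1]$, put $t(\vartheta)=p(\cos\vartheta)\sin\vartheta$, and divide $[0,\pi]$ into $7(d+1)$ equal arcs $A_i$. The difference $\norm t_{A_i}-|\int_{A_i}t|$ is zero unless $t$ vanishes in $A_i$, and then it is at most $|A_i|\norm{t'}_{A_i}$. By the $L^1$ Bernstein inequality $\norm{t'}_1\le(d+1)\norm t_1$ \cite{BE}, these differences sum to at most $(\pi/7)\norm p_K$. Take $K_i=\cos A_i$.
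\end{proof}

\begin{fact}[{\cite[Chapter 13]{BPR}}]\label{fact:bpr}
Given $s$ real polynomials of degree at most $d$ in $N$ variables, where $d\ge2$, one can list all sign patterns that they realize on $\mathbb R^N$, together with a point realizing each, in $(sd)^{O(N)}$ operations.
\end{fact}

\end{document}
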